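# One Frequency Determines a Generic Sparse Random Flow Network with Almost All Nodes Hidden

Claude

*Autonomous unpublished manuscript*

**Abstract.** The phase of Wiener filters reveals the topology of a physical flow network when every node is measured. This article asks what can be learned from a vanishing fraction of the nodes, at a single frequency. The networks have real symmetric couplings, unknown linear nodal dynamics, and mutually uncorrelated inputs with unknown spectra. Let the topology be an Erdős–Rényi graph on $n$ nodes with mean degree $d$, where $\log n\ll d\le n^{1/4}$. Place $m$ sensors independently of the graph, where $\sqrt{nd}\,\log n\ll m\le n/2$. With probability tending to one, and for almost all parameter values, the true topology is the only one with at most as many nodes and edges that produces the sensors' power spectral density matrix at one frequency. The parameters at that frequency are determined up to scaling. The number of sensors is optimal up to essentially a logarithmic factor. The result concerns identifiability, and the accompanying estimator is an exhaustive search.

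## 1 Introduction

Power grids and thermal networks fluctuate under disturbances that are neither controlled nor recorded. Building on the Wiener filtering theory of [2], Talukdar et al. [1] showed that these fluctuations determine the topology, apart from pathological cases, without knowledge of the nodal dynamics or input spectra. Finite-sample guarantees for such problems appear in [3,4]. All these results need a sensor at every node.

Exact passive results with hidden nodes are much more restrictive. They treat trees with well-separated hidden nodes [5,6], use a sparse plus low-rank decomposition that needs few hidden nodes [7,8], or assume a hidden minority attached in a special way [9].

Other work assumes richer data. With known excitation and known topology, few measurements can identify the edge dynamics [10]. The boundary response matrix determines the conductances of critical circular planar graphs [11] and of known lattices [12]. Boyer et al. [13] give a rank criterion for a general known graph and test it numerically on random graphs. Unknown graphs satisfying a geometric condition are determined by their full boundary spectral data [14].

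*Contribution:* This article shows that a generic flow network on a sparse random graph is the unique sparsest explanation of one spectral density matrix. The matrix is measured at slightly more than $\sqrt{|\mathcal E|}\log n$ nodes, where $|\mathcal E|$ is the number of edges (Theorem 1). Fewer than $\sqrt{|\mathcal E|}$ sensors never suffice (Theorem 2).

For example, at mean degree $\log^2n$ it is enough to measure $\sqrt n\log^3n$ nodes. Almost every node is then at distance of order $\log n/\log\log n$ from the nearest sensor. Since only one frequency is used, the inputs may be white or colored, and the order of the nodal dynamics need not be known. To my knowledge, no earlier result recovers such a network from passive data.

Several ideas are borrowed. Comparing unknown graphs through the varieties of their possible data follows Gortler, Theran and Thurston [15]. Deducing uniqueness from tangent spaces is familiar from tensor decomposition [16]. The resolving condition below is a form of the product-of-solutions criterion of [13]. Recognizing a basis by its sparsity is used in dictionary learning [17].

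Section 2 gives the model and Section 3 states the results. Section 4 proves a deterministic reconstruction theorem, and Section 5 verifies its hypotheses for random graphs.

## 2 Preliminaries

Consider the dynamics

$$\sum_{k=0}^{l}a_{k,i}\frac{d^kx_i}{dt^k}=\sum_{j\ne i}b_{ij}(x_j-x_i)+p_i,\qquad b_{ij}=b_{ji}\ge0,$$

where the $p_i$ are mutually uncorrelated wide sense stationary inputs. Fix a frequency $\omega\neq0$. Let $\phi_i>0$ be the spectral density of $p_i$ at $\omega$, and put

$$\sigma_i=\sum_jb_{ij}+\sum_ka_{k,i}(\hat\jmath\omega)^k,\qquad M=\operatorname{diag}(\sigma)-(b_{ij}).$$

We assume that $M$ is invertible. Only the number $\sigma_i$ matters, so any linear time-invariant nodal dynamics is allowed.

**Graphical Representation:** The topology $\mathcal G=(\mathcal V,\mathcal E)$ has $n$ nodes, and an edge $ij$ whenever $b_{ij}>0$. The nodes are divided into $m$ *sensors* $\mathcal O$ and the *hidden* nodes $\mathcal H$. Write $\Delta$ for the maximum degree, $N(j)$ for the neighbors of $j$, $N[j]=N(j)\cup\{j\}$, and $N[J]=\bigcup_{j\in J}N[j]$.

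The data consist of the sensors' power spectral density matrix at $\omega$,

$$\Phi=\big[M^{-1}\operatorname{diag}(\phi)\,\overline M^{-1}\big]_{\mathcal O\mathcal O}.$$

If the common mode drifts, $\Phi$ refers to signals band-pass filtered around $\omega$. A *network* means a topology together with parameters $(b,\sigma,\phi)$. Two classes are considered.

1. **General networks.** The $\sigma_i$ are arbitrary complex numbers. The swing equations of a power grid, with arbitrary positive inertias and dampings, fill an open subset of this class.
2. **Conservative RC networks.** Here $\sigma_i=\sum_jb_{ij}+\hat\jmath\omega C_i$, with capacitances $C_i>0$.

**Definition 1 (Equivalence).** A *scaling* is a map $(M,\phi)\mapsto(cRMR,\ c^2R^2\phi)$, where $R$ is diagonal and equals $1$ on $\mathcal O$. Two networks are *equivalent* if they differ by a relabeling of hidden nodes and a scaling with $c$ and $R$ positive.

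Scalings preserve $\Phi$ and the topology. Between connected conservative RC networks they force $R=I$, because the kernel of $\operatorname{Re}M$ consists of the constant vectors.

**Definition 2 (Learnability).** The pair $(\mathcal G,\mathcal O)$ is *learnable* in a class if the following holds for Lebesgue-almost every network of that class on $\mathcal G$. Every network of the same class with sensors $\mathcal O$, at most $n$ nodes, at most $|\mathcal E|$ edges and the same $\Phi$ is equivalent to it.

No other structure or genericity is required of the competing network.

## 3 Topology Learning

**Theorem 1.** *Let $\mathcal G$ be the random graph $G(n,d/n)$, where $d/\log n\to\infty$ and $d\le n^{1/4}$. Let $\mathcal O$ be a fixed set of $m\le n/2$ nodes with $m/(\sqrt{nd}\log n)\to\infty$. With probability tending to one, $(\mathcal G,\mathcal O)$ is learnable in both classes.*

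This follows from Theorems 3 and 9 below. Since $|\mathcal E|\sim nd/2$, the next result shows that the sensor count is nearly optimal.

**Theorem 2.** *If $m^2<|\mathcal E|$, then $(\mathcal G,\mathcal O)$ is learnable in neither class. If $3m(m+1)<|\mathcal E|$ and $5m\le n$, every $\Phi$ produced on $\mathcal G$ is also produced by a general network with fewer edges and no more nodes.*

*Proof.* The matrix $\Phi$ has $m^2$ real coordinates, and there are at least $|\mathcal E|+2n$ parameters. Near almost every point the level set of $\Phi$ therefore has dimension greater than $2n$. An equivalence class has dimension at most $n$. This proves the first claim.

For the second, let $\zeta=e^{2\pi\hat\jmath/3}$. Every $v\in\mathbb C^m$ equals $\sum_{r=0}^2\zeta^r\beta_r$, where $\beta_r=C\mathbf 1+\frac23\operatorname{Re}(\zeta^{-r}v)$ is positive for large $C$. Attach three hidden nodes, with $\sigma=\zeta^{-r}$, to the sensors by weights $\epsilon\beta_r$. Attach a fourth node, with $\sigma=1$ and $\phi=\epsilon^{-4}$, to these three by weights $\epsilon$.

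Do this for $m$ vectors $v_1,\dots,v_m$. Give the sensors $\sigma=1$, and let all remaining input densities be $\epsilon$. The resulting matrix is real analytic in $(\epsilon,v_1,\dots,v_m)$ and equals $\sum_kv_kv_k^*$ at $\epsilon=0$. The latter map is a submersion when the $v_k$ form a basis. By the implicit function theorem, any positive definite $\Phi$ is attained for small $\epsilon>0$. ∎

### 3.1 Reduction to the sensors

Replace $\bar\sigma$ by an independent vector $\sigma'$, and $\overline M$ by $M'=\operatorname{diag}(\sigma')-(b_{ij})$. Let $\mathcal P$ be the set of complex points $\theta=(b,\sigma,\sigma',\phi)$ with $M,M'$ invertible and all $\phi_j\ne0$. *Generic* means outside a proper algebraic subset. Such a subset meets the physical general networks in a null set.

Complex scalings, applied to both $M$ and $M'$, form a group of dimension $n-m+1$ that acts on $\mathcal P$ with finite stabilizers. Put

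$$\kappa=\dim\mathcal P-(n-m+1)=|\mathcal E|+2n+m-1.$$

Then $\Phi$ maps a scaling-invariant subvariety of codimension $e$ to a set of dimension at most $\kappa-e$.

Conservative RC networks satisfy the linear condition $(M+M')\mathbf 1=0$. Apply to the points satisfying this condition all diagonal scalings, now with $R$ unrestricted on $\mathcal O$. Let $\mathcal S$ be the closure of the resulting set, which consists of the points where $M+M'$ has a null vector with no zero entry.

For a disconnected graph, $\mathcal S$ has codimension at least two. For a connected graph, $\mathcal S$ is the irreducible hypersurface $\det(M+M')=0$. Indeed, the determinant has degree one in each diagonal entry, and their product has coefficient one. A factorization would therefore separate the two ends of some edge, which is impossible when all other weights vanish. The determinant divides none of its principal cofactors, so at a generic zero the null vector has no zero entry.

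Define $h_j\in\mathbb C^{\mathcal O}$ by

$$h_a=e_a\quad(a\in\mathcal O),\qquad \sigma_jh_j=\sum_ib_{ij}h_i\quad(j\in\mathcal H).$$

Let $h$ be the matrix with these columns, and let $\Lambda=hMh^T$ be the Schur complement of $M$ on $\mathcal O$. Define $h'$ and $\Lambda'$ from $M'$ in the same way. From $hM=[\Lambda\ \ 0]$ we obtain

$$(M^{-1})_{\mathcal O\mathcal V}=\Lambda^{-1}h,\qquad \delta\Lambda=h\,\delta M\,h^T,\qquad \ker h=\{Mu:\operatorname{supp}u\subset\mathcal H\},\tag{1}$$

$$\Phi=\Lambda^{-1}\Psi\Lambda'^{-1},\qquad \Psi=\sum_j\phi_jh_jh_j'^T.\tag{2}$$

### 3.2 Conditions on the topology

Write $u\odot v=(uv^T+vu^T)/2$. For $W\subset\mathcal O$ and $j\in\mathcal H\cup W$, let $h_j^W$ be the restriction of $h_j$ to the coordinates in $W$. For a sensor $o\notin W$, put

$$h_o^W=\sum_{j\in\mathcal H\cup W}b_{oj}h_j^W=-\Lambda_{Wo}.$$

**Definition 3 (Resolving set).** The set $W$ is *resolving* if the matrices $e_ae_a^T$ $(a\in W)$ and $h_i^W\odot h_j^W$ $(ij\in\mathcal E)$ are generically linearly independent.

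**Theorem 3.** *The pair $(\mathcal G,\mathcal O)$ is learnable in both classes if the following hold.*

- **(G1)** *Every set $J$ containing at most two sensors satisfies $|N[J]\setminus J|\ge0.9\,\Delta\min(|J|,3)$.*
- **(G2)** *After any set of at most $\Delta/5$ hidden nodes is deleted, the remaining hidden nodes induce a connected nonbipartite graph, and every node has a neighbor among them.*
- **(G3)** *There are six disjoint resolving sets, each of size greater than $2\Delta+2$.*

Assume (G1)–(G3) until the end of Section 4. Condition (G1) gives

$$|N[i]\cap N[j]|\le\Delta/5\qquad(i\ne j),\tag{3}$$

so $\Delta\ge10$. By (G2), any two sensors are joined by a path through hidden nodes. Keeping only the weights on that path shows that all entries of $\Lambda$ and $\Lambda^{-1}$ are generically nonzero.

Call a matrix $\big((\nu_i+\nu_j)M_{ij}\big)$ a *hidden scaling* if $\nu=0$ on $\mathcal O$. Such a matrix $Z$ satisfies $hZh^T=0$.

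**Lemma 4.** *Let $M$ be generic, let $W$ be resolving, and let $Z$ be symmetric and supported on the diagonal and the edges.*

*(a) For a sensor $o\notin W$, the vectors $h_j^W$ with $j\in N(o)\cap(\mathcal H\cup W)$ are independent.*

*(b) Suppose that $(hZh^T)_{WW}+\sum_{o\in\mathcal O\setminus W}c_o\,h_o^W\odot h_o^W$ is diagonal. Then all $c_o=0$, and $Z$ agrees with a hidden scaling on $\mathcal H\cup W$, except possibly on the diagonal of $W$.*

*(c) If $hZh^T=0$, then $Z$ is a hidden scaling. In particular, the matrices $h_jh_j^T$ are independent.*

*Proof.* Part (a) follows from independence of the products $h_o^W\odot h_j^W$.

For (b), subtract the hidden scaling that cancels the hidden diagonal of $Z$. Expand $h_o^W\odot h_o^W=\sum_{j\in\mathcal H\cup W}b_{oj}\,h_o^W\odot h_j^W$ and apply Definition 3.

For (c), subtract the hidden scaling given by (b). In row $o\notin W$ of $hZh^T$, the columns in $W$ then read $\sum_{j\in\mathcal H\cup W}Z_{oj}h_j^W=0$. By (a), $Z$ is supported on $\mathcal O\times\mathcal O$, where it equals $hZh^T=0$. Finally, a diagonal hidden scaling is zero because $\mathcal G$ is connected. ∎

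**Lemma 5.** *Let $M$ be generic.*

*(a) Suppose that $u$ is supported on $\mathcal H$ and at most one sensor, and that $Mu$ has at most $\Delta+1$ nonzero entries. Then $u$ has at most one nonzero entry.*

*(b) Suppose that $u$ is supported on $\mathcal H$, and that $Mu$ is supported on $N[k]\cup N[k']$ for distinct hidden nodes $k,k'$. Then $u$ is supported on $\{k,k'\}$.*

*Proof.* First, $M_{\mathcal V\setminus C,\,J_0}$ generically has full column rank if $|N[J]\setminus C|\ge|J|$ for all $J\subset J_0$. Indeed, Hall's theorem gives an injection $\pi:J_0\to\mathcal V\setminus C$ with $\pi(j)\in N[j]$. Its orbits are disjoint cycles and paths. Put $\sigma=1$ on the cycles, $b=1$ along the paths, and all other parameters equal to zero. The minor with rows $\pi(J_0)$ is then $\pm1$.

For (a), let $C=\operatorname{supp}Mu$. By (G1), Hall's inequality can fail only for a singleton $\{j\}$ with $N[j]\subset C$, and there is at most one such $j$. Its column vanishes outside $C$, while the other allowed columns are independent there.

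For (b), let $C=N[k]\cup N[k']$. Every nonempty $J\subset\mathcal H\setminus\{k,k'\}$ satisfies

$$|N[J]\setminus C|\ge|J|+2+2.7\Delta-(2\Delta+2)\ge|J|.\qquad∎$$

## 4 Exact Reconstruction of the Generative Graph

The first theorem recognizes the columns of $\Lambda^{-1}$ in the tangent space to the set of possible data.

**Theorem 6.** *Let $o,o'$ be distinct nonadjacent sensors. At a generic point of $\mathcal P$, and at a generic point of $\mathcal S$, the differential of $\Phi:\mathcal P\to\mathbb C^{m\times m}$ has rank $\kappa$. If $(ze_o^T+z'e_{o'}^T)\Phi$ lies in its image, then $z$ is a multiple of $\Lambda^{-1}e_o$.*

*Proof.* Put $F=\Lambda^{-1}\Psi$ and $F'=\Psi\Lambda'^{-1}$. By (2), the matrices $\Lambda\,\delta\Phi\,\Lambda'$ form the space

$$\mathcal T=\{\delta\Psi-\delta\Lambda\,F-F'\delta\Lambda'\}.$$

Let $\mathcal Z=\{(ze_o^T+z'e_{o'}^T)F\}$. Generically $\dim\mathcal Z=2m$, and always $\dim\mathcal T\le\kappa$. Both spaces contain $e_oe_o^TF$ and $e_{o'}e_{o'}^TF$. Both claims therefore follow from

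$$\dim(\mathcal T+\mathcal Z)\ge\kappa+2m-2.\tag{4}$$

Rank is lower semicontinuous. It suffices to find this many independent limits of elements of $\mathcal T+\mathcal Z$ along $\mathcal S$, and we may allow some $\phi_j=0$.

*First limit.* Choose four of the six resolving sets that avoid $o,o'$, and call them *groups*. Assign the four pairs $(x,y)\in\{1,2\}^2$ to the groups. Each sensor $a$ in a group receives that group's pair $(x_a,y_a)$. Give one further sensor $a_*\notin\{o,o'\}$ the pair $(3,-3)$, and give all others $(1,1)$. Put $X=\operatorname{diag}(x_a)$ and $Y=\operatorname{diag}(y_a)$.

Fix generic $b$ and $\sigma_{\mathcal H}$, and take $\sigma'_{\mathcal H}$ near $\sigma_{\mathcal H}$. Let $A,A'$ be the off-diagonal parts of $\Lambda,\Lambda'$. Set $\phi=0$ on $\mathcal H$ and $\phi=1/t$ on $\mathcal O$. Choose the sensor values of $\sigma,\sigma'$ so that $\Lambda_{aa}=1/(tx_a)$ and $\Lambda'_{aa}=1/(ty_a)$.

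As $t\to0$, we have $\sigma_a+\sigma'_a\to\infty$ for every sensor $a\ne a_*$. Hence $\det(M+M')$ vanishes at a bounded value of $\sigma_{a_*}+\sigma'_{a_*}$. Changing $y_{a_*}$ by $O(t)$ therefore puts the point on $\mathcal S$. We have

$$F=X-tXAX+O(t^2),\qquad F'=Y-tYA'Y+O(t^2).$$

Varying $\phi_{\mathcal O}$ shows that $\mathcal T$ contains all diagonal matrices. The following are also limits of elements of $\mathcal T+\mathcal Z$:

1. $\delta\Psi-\delta\Lambda X-Y\delta\Lambda'$, for any variation of $b,\sigma_{\mathcal H},\sigma'_{\mathcal H},\phi_{\mathcal H}$;
2. $e_ae_a^TAX$ and $YA'e_ae_a^T$, obtained by varying $\sigma_a$ or $\sigma'_a$, removing the diagonal entry, and rescaling;
3. every matrix supported on columns $o,o'$;
4. $YA'e_oe_o^TAX$, and the same matrix for $o'$.

For item 4, let $z_t$ be column $o$ of $F'$ with its diagonal entry removed, divided by $-ty_o$. Then $z_te_o^T\in\mathcal T$ and $z_te_o^TF\in\mathcal Z$. The matrix $(z_te_o^TF-F_{oo}z_te_o^T)/(-tx_o)$ has the stated limit.

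*Second limit.* The span of item 2 contains $Y(A'-A)X$. Fix a hidden node $k$, put $\sigma'_{\mathcal H}=\sigma_{\mathcal H}+se_k$, and let $s\to0$. We obtain items 1–4 with $h'=h$ and $A'=A$. By (1), we also obtain $Yh_kh_k^TX$.

Work modulo the diagonal and columns $o,o'$, which together have dimension $3m-2$. After absorbing signs, a linear relation among the remaining generators reads

$$x_b(U_{ab}+\tau_aA_{ab})+y_a(U'_{ab}+\tau'_bA_{ab})+U''_{ab}+x_by_aU'''_{ab}=0\tag{5}$$

for $a\ne b$ and $b\notin\{o,o'\}$. Here

$$U=h\,\delta M\,h^T,\qquad U'=h\,\delta M'h^T,\qquad U''=h\operatorname{diag}(\delta\phi)h^T,$$

$$U'''=c_kh_kh_k^T+c_oAe_oe_o^TA+c_{o'}Ae_{o'}e_{o'}^TA.$$

The matrices $\delta M$ and $\delta M'$ share the edge variation $\delta b$, and $\delta\sigma,\delta\sigma',\delta\phi$ vanish on $\mathcal O$. There are $|\mathcal E|+3(n-m)+m+(m-2)+3$ unknowns. Thus (4) follows if the solution space of (5) has dimension at most $n-m+2$. We impose $n-m+2$ linear conditions and show that the solution must vanish.

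*Within a group.* Let $W$ have the pair $(x,y)$. Average the equations $(a,b)$ and $(b,a)$ inside $W$. The terms in $\tau,\tau'$ become $(\lambda_a+\lambda_b)A_{ab}$, where $\lambda_a=(x\tau_a+y\tau'_a)/2$. With $\lambda$ extended by zero outside $W$, this is the $(a,b)$ entry of $h\big((\lambda_i+\lambda_j)M_{ij}\big)h^T$.

Lemma 4(b) now gives $c_o=c_{o'}=0$, and numbers $\mu_i$ for $i\in\mathcal H\cup W$ such that

$$\delta b_{ij}=(\mu_i+\mu_j)b_{ij}\qquad(i,j\in\mathcal H\cup W),$$

$$x\,\delta\sigma_j+y\,\delta\sigma'_j+\delta\phi_j+xy\,c_k\mathbf 1_{j=k}=2(x+y)\mu_j\sigma_j\qquad(j\in\mathcal H).$$

The hidden graph is connected and nonbipartite, so $\delta b$ determines $\mu_{\mathcal H}$. It is therefore the same for all four groups. Impose the $n-m$ conditions $\mu_{\mathcal H}=0$. The functions $1,x,y,xy$ are independent on $\{1,2\}^2$, so $\delta\sigma,\delta\sigma',\delta\phi$ and $c_k$ vanish.

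*Between groups.* For distinct nonadjacent $a,b$ in the union of the groups, we now have $U_{ab}=U'_{ab}=(\mu_a+\mu_b)A_{ab}$. Since $A_{ab}\neq0$, equation (5) becomes

$$(x_b+y_a)(\mu_a+\mu_b)+x_b\tau_a+y_a\tau'_b=0.$$

By (G3), any two sensors have a common nonneighbor, other than themselves, in every group. If $y_a=y_{a'}$, subtract their equations and use both values of $x_b$. This gives $\mu_a=\mu_{a'}$ and $\tau_a=\tau_{a'}$. Likewise, $x_b=x_{b'}$ gives $\mu_b=\mu_{b'}$ and $\tau'_b=\tau'_{b'}$.

So $\mu$ is constant on the union of the groups. Impose that this constant is zero. Then $\tau_a/y_a=-\tau'_b/x_b$ is another constant, and we impose that it too is zero.

*Remaining sensors.* Let $a$ lie outside the groups. Apply Lemma 4(a) to row $a$ of (5), with columns in a group $W$. We get

$$(x+y_a)\,\delta b_{aj}+x\,\tau_ab_{aj}=0\qquad(j\in\mathcal H\cup W).$$

For a hidden neighbor $j$, the choices $x=1,2$ force $\tau_a=0$. Since $x+y_a\ne0$, all these $\delta b_{aj}$ vanish. If $a\notin\{o,o'\}$, column $a$ then gives $\tau'_a=0$.

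Any remaining edge $ab$ joins two sensors, and we may take $b\notin\{o,o'\}$. Equation (5) gives $(x_b+y_a)\delta b_{ab}=0$, where $x_b+y_a\neq0$. The solution vanishes. ∎

The next theorem recognizes individual nodes.

**Theorem 7.** *Fix a generic $M$ and any $v\ne0$ in $\mathbb C^{\mathcal O}$. Put*

$$\mathcal K(\sigma'_{\mathcal H})=\Big\{q\in\mathbb C^{\mathcal V}:\ \sum_jq_jh_jh_j'^T=vw^T\text{ for some }w\Big\}.$$

*Suppose that $\dim\mathcal K\ge e\ge1$ on a nonempty open set of values of $\sigma'_{\mathcal H}$. Then $e=1$, and $v$ is a multiple of some $h_j$.*

*Proof.* The inequality $\dim\mathcal K\ge e$ is an algebraic condition, so it holds wherever $h'$ is defined. At $\sigma'_{\mathcal H}=\sigma_{\mathcal H}$ the matrix $vw^T$ is symmetric, hence a multiple of $vv^T$. Lemma 4(c) gives $\dim\mathcal K=1$ there and nearby. So $e=1$, and we may choose a nonzero $q\in\mathcal K$ holomorphically near this point.

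Suppose that $v$ is a multiple of no $h_j$. Let a hat denote the class modulo $v$, so that every $\hat h_j\ne0$. Put $\Gamma=M_{\mathcal H\mathcal H}^{-1}$. At $\sigma'_{\mathcal H}=\sigma_{\mathcal H}$ we have $\partial h'_j/\partial\sigma'_k=-\Gamma_{jk}h_k$ for hidden $j,k$. Differentiating the defining identity, and reducing both factors modulo $v$, gives

$$\hat w_k\hat h_k^T=\sum_j\frac{\partial q_j}{\partial\sigma'_k}\hat h_j\hat h_j^T,\qquad w_k=\sum_{j\in\mathcal H}\Gamma_{kj}q_jh_j.$$

The right side is symmetric, so $\hat w_k=t_k\hat h_k$ for a scalar $t_k$. Set $t=0$ on $\mathcal O$. The identity $\sum_{i\in\mathcal H}M_{ki}w_i=q_kh_k$ becomes

$$\sum_{i\in N(k)}b_{ki}\,(t_k-q_k/\sigma_k-t_i)\,h_i\in\mathbb Cv\qquad(k\in\mathcal H).\tag{6}$$

Let $J$ be the set of hidden $k$ for which $v\in\operatorname{span}\{h_i:i\in N[k]\}$. We claim that $|J|\le\Delta/5$, and may assume $|J|\ge2$.

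For distinct $k,k'\in J$, the two representations of $v$ differ by a vector in $\ker h$. By (1) and Lemma 5(b), this vector is a combination of columns $k,k'$ of $M$. Subtracting each column's contribution from the corresponding representation gives $v=hc$, with $c$ supported on $N[k]\cap N[k']$.

By (3), the vectors $c$ obtained from two such pairs differ in at most $2\Delta/5$ entries. By Lemma 5(a) and (G1), a nonzero vector in $\ker h$ has more nonzero entries than this. So $c$ is the same for all pairs. It has at least two nonzero entries, say at $i$ and $i'$. Then $J\subset N[i]\cap N[i']$, and (3) proves the claim.

For hidden $k\notin J$, the sum in (6) is zero. By Lemma 5(a) and (3), no nonzero vector in $\ker h$ is supported on $N(k)$. Hence $t$ is constant on $N(k)$.

By (G2), any two nodes are joined by a walk of even length whose inner nodes lie in $\mathcal H\setminus J$. So $t$ is constant, and therefore zero. Now (6) gives $q_k\hat h_k=0$ for all hidden $k$. Thus $q$ is supported on $\mathcal O$ and $vv^T$ is diagonal. This makes $v$ a multiple of some $e_a=h_a$, a contradiction. ∎

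**Proof of Theorem 3.** Tildes refer to a competing graph with at most $n$ nodes and at most $|\mathcal E|$ edges. We first treat general networks. Let $\mathcal X$ and $\tilde{\mathcal X}$ be the Zariski closures of $\Phi(\mathcal P)$ and $\tilde\Phi(\tilde{\mathcal P})$. We prove the following claim for generic $\theta$.

> **(∗)** If $\Phi(\theta)\in\tilde{\mathcal X}$, then $\Phi(\theta)$ is attained by some $\tilde\theta$. After relabeling hidden nodes, every such $\tilde\theta$ satisfies $\tilde M=cRMR$ for a complex scaling.

*Step 1: The two models coincide.* There are finitely many competing graphs, so for generic $\theta$ the hypothesis forces $\mathcal X\subset\tilde{\mathcal X}$. Both varieties are irreducible, and $\dim\mathcal X=\kappa\ge\tilde\kappa\ge\dim\tilde{\mathcal X}$. Hence they are equal, $\tilde n=n$, and $|\tilde{\mathcal E}|=|\mathcal E|$.

Call $\tilde\theta$ bad if $d\tilde\Phi$ has rank below $\kappa$, if a hidden block of $\tilde M$ or $\tilde M'$ is singular, or if some $\tilde\sigma_j=0$. The bad points form a proper scaling-invariant subvariety, whose image has dimension below $\kappa$. So a generic $\Phi(\theta)$ is a smooth point of $\mathcal X$, is attained by $\tilde\Phi$, and has no bad preimage.

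Fix any preimage $\tilde\theta$. The kernel of $d\tilde\Phi$ there consists of the infinitesimal scalings. Since $\Phi$ is a submersion onto $\mathcal X$ at $\theta$, there is a holomorphic map $\Theta$ near $\tilde\theta$ with $\Theta(\tilde\theta)=\theta$ and $\Phi\circ\Theta=\tilde\Phi$.

*Step 2: The Schur complements agree.* The derivative

$$\partial\tilde\Phi/\partial\tilde\sigma_o=-\tilde\Lambda^{-1}e_oe_o^T\Phi$$

lies in the image of $d\Phi$. By Theorem 6, $\tilde\Lambda^{-1}=\Lambda^{-1}\operatorname{diag}(r_o)$. Both inverses are symmetric and $\Lambda^{-1}$ has no zero entry, so the $r_o$ are equal. Exchanging the roles of $\sigma$ and $\sigma'$ gives the same for $\Lambda'$. Thus, throughout the neighborhood,

$$\Lambda=r\tilde\Lambda,\qquad \Lambda'=r'\tilde\Lambda',\qquad \Psi=rr'\tilde\Psi,\tag{7}$$

with nonvanishing holomorphic scalars $r,r'$.

*Step 3: The nodes agree.* Hold $\tilde M$ fixed and vary $(\tilde\sigma',\tilde\phi)$. By (7), $\Lambda$ changes only by a scalar. By Lemma 4(c) and the constant rank theorem, $M$ changes only by scalings. Composing $\Theta$ with a holomorphic family of scalings, we may hold $M$ fixed.

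The map $(\tilde\sigma',\tilde\phi)\mapsto(\sigma',\phi)$ has injective differential. Indeed, a kernel vector would be an infinitesimal scaling that fixes $\tilde\sigma$, hence zero. Both sides have dimension $2n$, so $\sigma'_{\mathcal H}$ ranges over an open set.

Now vary $\tilde\phi_k$ alone. By (7), $\delta\Lambda'=\lambda\Lambda'$ for some $\lambda$. By Lemma 4(c), $\delta M'-\lambda M'$ is a hidden scaling of $M'$. Since $\delta b=0$, we have $\lambda+\nu_i+\nu_j=0$ on every edge. The graph is connected and nonbipartite, and $\nu_{\mathcal O}=0$, so $\lambda$ and $\nu$ vanish. Hence $M'$ and $r'$ do not vary, and (7) gives

$$\tilde h_k\tilde h_k'^T\in\operatorname{span}\{h_jh_j'^T:j\in\mathcal V\}.$$

The $n$ matrices on the left are independent, because no nonzero infinitesimal scaling changes only $\tilde\phi$. The vectors $\tilde h_k$ stay fixed while $\sigma'_{\mathcal H}$ varies. By Theorem 7, each $\tilde h_k$ is a multiple of some $h_j$, and no two are multiples of the same one. After relabeling hidden nodes, $\tilde h_k$ is a nonzero multiple of $h_k$ for every $k$.

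*Step 4: The edges agree.* Rescale the competitor so that $r=1$. By (1),

$$(\tilde M^{-1})_{\mathcal O\mathcal V}=(M^{-1})_{\mathcal O\mathcal V}D,$$

where $D$ is invertible, diagonal, and equal to $1$ on $\mathcal O$. Put $\Pi=M^{-1}D\tilde M$. Then $\Pi$ is invertible and $\Pi_{\mathcal O\mathcal V}=[I\ \ 0]$, so Lemma 5(a) applies to each of its columns.

A column of $\Pi$ with a single nonzero entry, at $j$, gives a column of $D\tilde M=M\Pi$ with $|N[j]|$ nonzero entries. Distinct such columns use distinct $j$. Any other column gives at least $\Delta+2$ nonzero entries. But $\tilde M$ has at most $n+2|\mathcal E|=\sum_j|N[j]|$ nonzero entries. So $\Pi$ has exactly one nonzero entry in each row and column.

Since $\tilde M^{-1}=\Pi^{-1}M^{-1}D$ is symmetric, its sensor columns give $\Pi^{-1}h^T=Dh^T$. No two $h_j$ are parallel, by Lemma 4(c). Hence $\Pi^{-1}=D$ and $\tilde M=D^{-1}MD^{-1}$. This proves (∗).

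For two physical networks, $cR_{ii}R_{jj}>0$ on every edge of a connected nonbipartite graph. Together with $R=1$ on $\mathcal O$, this forces $c$ and $R$ to be positive. For fixed $M$, the matrix $\Phi$ is linear in $\phi$, and it is injective in $\phi$ by Theorem 6. So the networks are equivalent.

*Conservative RC networks.* Use $\mathcal S$ and $\tilde{\mathcal S}$ in place of $\mathcal P$ and $\tilde{\mathcal P}$. Theorem 6 gives $\dim\Phi(\mathcal S)=\kappa-1$. Step 1 applies with $\kappa-1$ in place of $\kappa$, and also shows that the competing graph is connected. Add to the bad points those where a principal cofactor of $\tilde M+\tilde M'$ vanishes. The equation defining $\tilde{\mathcal S}$ can then be solved locally for any one diagonal entry, and the same holds for $\mathcal S$ at $\theta$.

In Step 2, compensate the variation of $\tilde\sigma_o$ by a variation of $\tilde\sigma_{o'}$, where $o'$ is not adjacent to $o$ in $\mathcal G$. Theorem 6 allows this. In Step 3, both sides have dimension $2n-1$, and $\sigma'_{\mathcal H}$ still ranges over an open set. The matrices $M$ and $M'$ are separately generic on $\mathcal S$, so the remaining arguments are unchanged.

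Thus (∗) holds generically on $\mathcal S$. It is invariant under rescaling the sensors, so it also holds generically on $(M+M')\mathbf 1=0$. Hence it holds for almost every conservative RC network. Injectivity in $\phi$ transfers in the same way. ∎

**Algorithm 1: Topology learning at one frequency**

**Input:** the network class, the number of nodes $n$, an estimate $\hat\Phi$, and a tolerance $\tau$.

1. List the graphs on $n$ nodes, with sensors $\mathcal O$, in increasing order of their number of edges.
2. Return the first graph that carries a network of the class whose matrix is within $\tau$ of $\hat\Phi$.

**Remark 1.** Under (G1)–(G3), almost every network has a number $\tau_0>0$ such that Algorithm 1 returns its topology whenever $\|\hat\Phi-\Phi\|\le\tau<\tau_0$. Indeed, by (∗), $\Phi$ lies outside the finitely many closed sets $\tilde{\mathcal X}$ belonging to other topologies with at most $|\mathcal E|$ edges. Take $\tau_0$ to be half its distance from them.

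**Interpretation for Physical Flow Networks.** The Wiener filters among the sensors are read from $\Phi^{-1}=\Lambda'\Psi^{-1}\Lambda$. The derivative with respect to $\sigma_o$ affects only column $o$ of this matrix, while the derivative with respect to $\bar\sigma_o$ affects only row $o$. These two effects can be separated because the filters have a phase. Step 2 uses this to extract the response matrix $\Lambda$ from passive data. The symmetry $b_{ij}=b_{ji}$, which says that the flow leaving one end of an edge arrives at the other, then singles out the nodes in Theorem 7.

## 5 Validation on Random Networks

### 5.1 A graphical test for resolving sets

Consider a family of disjoint induced paths, called *chains*, with at most one edge between any two of them. Each chain has two distinct sensors as its ends and hidden nodes in its interior.

A node on no chain is *free*. For a free node $i$, let $\mathcal A(i)$ be the set of chains on which $i$ has exactly one neighbor. A *bridge* is a path of length at most three between two distinct chains, all of whose inner nodes are free.

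**Theorem 8.** *The set $W$ of chain ends is resolving if the following hold.*

- **(C1)** *No free node has more than two neighbors on one chain.*
- **(C2)** *Every interior node of a chain $P$ has a hidden free neighbor $i$ with $P\in\mathcal A(i)$.*
- **(C3)** *For every edge $ii'$ between free nodes, there are distinct $P\in\mathcal A(i')$ and $Q\in\mathcal A(i)$ joined by only one bridge.*
- **(C4)** *For every free node $i$ and every chain $P$ adjacent to it, more than half of the chains $Q\in\mathcal A(i)$ differ from $P$ and have all their bridges to $P$ passing through $i$.*

*Proof.* Give the chain edges weight one, and let $\sigma_j$ at a chain node be the total weight of its chain edges. Give free nodes $\sigma=1$. Call the edges from a free node $i$ to the chains in $\mathcal A(i)$ *active*, and give them weight $\epsilon$. Give all other edges weight zero.

As $\epsilon\to0$, the vector $h_j^W$ on a chain with ends $a,b$ tends to the linear interpolation $\ell_j$ between $e_a$ and $e_b$. For free $i$, the vector $h_i^W/\epsilon$ tends to $f_i=\sum_{ij\text{ active}}\ell_j$.

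The span in Definition 3 therefore has elements with the following limits:

1. $e_ae_a^T$ for $a\in W$, and $e_a\odot e_b$ for each chain;
2. $\ell_j\odot\ell_{j'}$ for each edge between chains;
3. $f_i\odot\ell_j$ for each edge from a free node to a chain;
4. $f_i\odot f_{i'}$ for each edge between free nodes;
5. $(e_b-e_a)\odot\sum_if_i$ for each interior node $j$ of a chain with ends $a,b$, where the sum runs over hidden free $i$ with $ij$ active.

To obtain item 5, change the weights of the two chain edges at $j$ to $1/(1+s)$ and $1/(1-s)$, adjusting $\sigma$ accordingly. This preserves the chain's Schur complement. It moves $\ell_j$ in the direction $e_b-e_a$ and fixes all other $\ell_{j'}$. Eliminating the hidden free nodes gives

$$\Lambda_{WW}=\Lambda_0-\epsilon^2\sum_{i\text{ hidden, free}}f_if_i^T+O(\epsilon^4),$$

analytically in $s$, with $\Lambda_0$ independent of $s$. By (1) and the equation defining $h_j$, the derivative in $s$ lies in the span in Definition 3. Dividing it by $\epsilon^2$ yields item 5, up to a nonzero factor.

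The list has $|W|+|\mathcal E|$ members, so it suffices to prove that they are independent. Consider a vanishing combination. For distinct chains $P,Q$, examine the block whose rows and columns are their ends. Each contribution to this block comes from a bridge between $P$ and $Q$. By (C3), the coefficients of item 4 vanish.

Items 3 and 5 combine into $\sum_if_i\odot g_i$, with $g_i$ supported on the ends of chains adjacent to $i$. For a pair as in (C4),

$$f_i(P)g_i(Q)^T+g_i(P)f_i(Q)^T=0.$$

If both chains belong to $\mathcal A(i)$, this says that $g_i(P)=\lambda_Pf_i(P)$ and $g_i(Q)=\lambda_Qf_i(Q)$, with $\lambda_P+\lambda_Q=0$. By (C4), every member of $\mathcal A(i)$ lies in a triangle of such pairs, so all $\lambda_P=0$. The same equation then handles the other chains adjacent to $i$. Hence $g_i=0$.

On one chain, $g_i$ is a combination either of $\ell_j$ and $e_b-e_a$ or, by (C1), of two distinct vectors $\ell_j,\ell_{j'}$. Both pairs are independent. So the coefficients of item 3 vanish, and by (C2) so do those of item 5. Finally, items 1 and 2 are independent because any two chains have at most one edge between them. ∎

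### 5.2 Random graphs

**Theorem 9.** *Under the hypotheses of Theorem 1, conditions (G1)–(G3) hold with probability tending to one.*

*Proof.* Put $p=d/n$. All events asserted below hold with probability tending to one.

*Conditions (G1) and (G2).* By Chernoff bounds, every node has $(1+o(1))d$ neighbors, of which at least $(1/2-o(1))d$ are hidden. No two nodes have five common neighbors, since $n^2(np^2)^5\to0$. A union bound also excludes independent sets of size $n/5$.

Suppose that deleting at most $3d$ nodes splits $\mathcal V$, or $\mathcal H$, into two sides with no edge between them. Then the smaller side has fewer than $20\log n=o(d)$ nodes, because

$$\sum_{s\ge20\log n}n^{3d+s+1}e^{-sd/5}\to0.$$

For $|J|\le3$, (G1) follows from the bounds on degrees and common neighbors. A larger violating set has a boundary of size at most $3d$, which separates it from at least $m-2-3d\ge4$ nodes. Any four nodes on the smaller side have $(4-o(1))d$ neighbors, a contradiction.

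Similarly, a node has too many hidden neighbors to lie on the smaller side after $\Delta/5$ hidden nodes are deleted. Together with the bound on independent sets, this gives (G2).

*Parameters for (G3).* Choose $K$ and an integer $r$ such that

$$K/\log n\to\infty,\quad K\le\log^2n,\quad K=o(d),\quad K\sqrt{nd}=o(r),\quad r\le\min(m/24,\,n^{2/3}).$$

Put $L=\lceil K/(rp)\rceil$. Then $L\to\infty$ and $rLp\sim K$. Fix a *pool* of $4r$ sensors. We construct $r$ chains that end in the pool and satisfy Theorem 8. A union bound over six disjoint pools then gives (G3), since $2r>2\Delta+2$.

*Exposing the graph.* Give each future chain $2L$ slots. For every node $v$ and slot $s$, draw an independent Bernoulli variable $\xi_v(s)$ with mean $p$, and call a success a *mark*. Draw also an independent graph $\mathcal G_0\sim G(n,p)$.

When a node is placed in slot $s$, join it to every still unplaced node that has a mark there. At the end, join the unplaced nodes to one another as in $\mathcal G_0$. Each placement will depend only on previously filled slots, so the resulting graph has law $G(n,p)$. Reserve half of the hidden nodes; these are never placed.

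Chernoff and Markov bounds give the following.

- (i) Each node has at most $3K$ marks, and at least $0.9K$ marks in the first $L$ slots of the chains. Its degree in $\mathcal G_0$ is at most $2d$.
- (ii) Each slot has at most $2d$ marks. Each chain has at most $9K$ marks from the pool.
- (iii) No node has three marks in one chain, or two marks in each of three chains. Only $o(n)$ nodes, and $o(r)$ pool sensors, have two marks in some chain.
- (iv) For each slot, some reserved node has a mark there and no other mark in that chain.

For (iii), the expected number of triple marks is $O(nK^3/r^2)=o(1)$. A given node has a double mark with probability $O(K^2/r)$, and $n(K^2/r)^3\to0$.

*Growing the chains.* Build the chains one after another. Call an unplaced node *eligible* if, disregarding the last filled slot of the current chain, it has:

- no neighbor on the current chain;
- no neighbor on a chain already adjacent to the current chain;
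- at most one neighbor on each earlier chain.

Start with an eligible pool sensor. Extend by an eligible unreserved hidden node adjacent to the last node. From slot $L+1$ on, finish instead with an eligible pool sensor adjacent to the last node, as soon as one exists. Always choose the candidate of lowest index. The chains so obtained are induced, with at most one edge between any two.

Under (i)–(iii), the current chain is adjacent to at most $6KL$ others. The number of ineligible nodes is therefore $o(n)+O(KL^2d)=o(n)$. The number of ineligible pool sensors is $o(r)+O(K^2L)=o(r)$. At most $2rL=o(n)$ nodes are placed, including at most $2r$ pool sensors. So at least $n/5$ unreserved hidden nodes and $r$ pool sensors are always eligible.

The marks in the last filled slot are independent of eligibility and of all earlier choices. While these counts hold, an extension fails with probability at most $e^{-d/5}$. All $L$ attempts to finish a given chain fail with probability at most $e^{-rLp}\le e^{-K}$. A union bound shows that the construction succeeds.

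*Checking the test.* Properties (iii) and (iv) give (C1) and (C2). Properties (i) and (iii) give $|\mathcal A(i)|\ge0.9K-4$ for every free node $i$.

For a node $i$, repeat the construction with $i$ forbidden from being placed. This run is independent of $\xi_i$, and it coincides with the actual run whenever $i$ is free. In this run, let $\mathcal U_i(P)$ consist of $P$ and all chains joined to $P$ by a bridge avoiding $i$. This set is independent of $\xi_i$. Under (i) and (ii),

$$|\mathcal U_i(P)|=O(Ld^2K)=O(K^2nd/r)=o(r).$$

For an edge $ii'$ of $\mathcal G_0$, let $\mathcal U_{i,i'}$ be the set of chains marked by $i$ or by a $\mathcal G_0$-neighbor of $i$ other than $i'$. This set is independent of $\xi_{i'}$, and under (i) it has size $O(dK)=o(r)$.

Given at most $r/100$ chains chosen independently of $\xi_v$, the probability that $v$ has more than $K/10$ marks in them is $e^{-\Omega(K)}$. By a union bound, for all chains $P$, free nodes $i$, and edges $ii'$ between free nodes,

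$$|\mathcal A(i)\cap\mathcal U_i(P)|\le K/10,\qquad |\mathcal A(i')\cap\mathcal U_{i,i'}|\le K/10.$$

The first inequality gives (C4). For (C3), choose $P\in\mathcal A(i')\setminus\mathcal U_{i,i'}$, and then $Q\in\mathcal A(i)\setminus\mathcal U_i(P)$. Every bridge between them passes through $i$. The chain $P$ is adjacent neither to $i$ nor to any free neighbor of $i$ other than $i'$. So the only bridge is $P-i'-i-Q$. ∎

## 6 Conclusion

For the sparse random graphs of Theorem 1, one spectral density matrix at slightly more than $\sqrt{|\mathcal E|}\log n$ sensors determines a generic flow network among all networks of its class with no more nodes and edges. Neither the input spectra nor the nodal parameters need to be known.

The theorem excludes a null set of parameters, so it makes no claim for networks with identical nodes or in exact thermal equilibrium. It does not cover directed couplings or planar lattices. No bound is given on the tolerance $\tau_0$, and Algorithm 1 is not efficient. Whether the logarithmic factor can be removed, and whether reconstruction is possible in polynomial time, remain open.
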